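# Undirected cluster graphs approximate arbitrary flows in mean-field Hawkes networks with non-instantaneous inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Hawkes networks with a shared inhibitory population reduce, for large clusters and instantaneous inhibition, to combinatorial threshold-linear networks (CTLNs). On an undirected graph, a CTLN relaxes to fixed points. Slow inhibition is known to add a synchronized oscillation. We ask what else an undirected graph can do. Fix the weights, with no excitation between non-adjacent clusters, fix nonnegative inputs with positive net drive, and fix any inhibitory time constant $\tau_I>0$. We prove that every $C^1$ flow with a bounded trapping region is approximated by the mean-field voltage equations of some undirected bipartite graph: on a locally attracting invariant manifold, a return map is as $C^1$-close as desired to the time-one map of the flow. In particular, undirected graphs can have chaotic attractors even when inhibition is fast enough that the fixed points and their stability are those of the CTLN. The graphs we construct are large and sparse. They fire in brief population bursts, and the timing of activity within a burst gives reciprocal connections an effective direction.

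## I. Introduction

Symmetry is among the strongest constraints that connectivity places on neural dynamics. A symmetric threshold-linear network has an energy function, so bounded activity approaches fixed points [1]. In a CTLN on an undirected graph, the stable fixed points correspond to the maximal cliques [2]. The limit cycles and chaotic attractors observed in CTLNs require directed edges [3].

Lienkaemper and Ocker [4] derived the CTLN from a Hawkes network of excitatory clusters and one inhibitory population, in the limit of instantaneous inhibition. They also computed how slow inhibition must be to destabilize a clique, and found that a synchronized excitatory/inhibitory oscillation then appears. This suggests that undirected graphs produce only fixed points and a global rhythm. We ask whether that is so. Once inhibition has a positive time constant, does the absence of directed edges still restrict the attractors?

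Earlier work on networks with symmetric excitation and explicit inhibition gives Lyapunov functions for sufficiently fast inhibition [5], and conditions for stability, oscillation and selective amplification [6, 7]. Universal approximation theorems for recurrent networks use freely chosen asymmetric weights [8, 9]. The closest result we know for symmetric networks is due to Šíma and Orponen [10]. They use a clock subnetwork and a hierarchy of weights to simulate any convergent computation of a discrete threshold network, during a transient. In another setting, Fiedler and Poláčik [11] showed that one nonlocal term can give a gradient reaction-diffusion equation complicated dynamics, when its coefficient functions are chosen freely.

In the clustered network, every edge has the same weight, every cluster has the same input, and inhibition treats all clusters alike. We show that the choice of an undirected graph is nevertheless enough to approximate any flow, at any fixed $\tau_I>0$. As in the simulations of [4], we assume that non-adjacent clusters do not excite each other.

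## II. Results

### A. Undirected graphs approximate arbitrary flows for every positive inhibitory timescale.

Let $G$ be a simple undirected graph on $n$ clusters, with adjacency matrix $A$. We write $[\,\cdot\,]_+=\max(\cdot,0)$ and let $\mathbf 1$ be the all-ones vector. The mean-field voltage equations (Eq. 3 of [4], with $\bar J_{EE}^{\not\to}=0$) are

$$
\begin{aligned}
\tau_E\dot v&=-v+M[v]_++(J_{EI}[v_I]_++b_E)\mathbf 1,\qquad M=J^\circlearrowleft\,\mathrm{Id}+J^\to A,\\
\tau_I\dot v_I&=-v_I+J_{IE}\mathbf 1^\top[v]_++J_{II}[v_I]_++b_I .
\end{aligned}\tag{1}
$$

Throughout, we assume

$$
J^\circlearrowleft,J^\to,J_{IE}>0,\quad J_{EI}<0,\quad J_{II}\le0,\quad b_I\ge0,\quad b:=b_E+\frac{J_{EI}b_I}{1-J_{II}}>0.\tag{2}
$$

Measure time in units of $\tau_E$ and $v$ in units of $b$, and let $p=(J_{EI}v_I+b_E)/b$ be the net drive. Wherever $v_I\ge0$, and in particular on the forward-invariant half-space $p<1$, Eq. (1) becomes

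$$
\dot v=-v+M[v]_++p\mathbf 1,\qquad \dot p=\nu\big(1-p-c\,\mathbf 1^\top[v]_+\big),\tag{3}
$$

with $\nu=(1-J_{II})\tau_E/\tau_I$ and $c=-J_{EI}J_{IE}/(1-J_{II})$.

**Theorem.** *Fix parameters satisfying Eq. (2) and any $\tau_E,\tau_I>0$. Let $f$ be the time-one map of a compactly supported $C^1$ vector field on $\mathbb R^d$. Let $D$ be a nonempty bounded open set with $f(\overline D)\subset D$, and let $\varepsilon>0$.*

*Then there is an undirected bipartite graph for which Eq. (1) has a $C^1$ return map $P$, defined near the closure of a bounded open subset $U$ of a hyperplane, with the following properties.*

1. *$P(\overline U)\subset U$. There is a $C^1$ manifold $\mathcal M\subset U$ with $P(\mathcal M)\subset\mathcal M$, which attracts $U$ at a uniform exponential rate.*
2. *An affine function $x$ of the voltages maps $\mathcal M$ diffeomorphically onto $D$. In the coordinate $x$,*
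$$\|P|_{\mathcal M}-f\|_{C^1(D)}<\varepsilon .$$

The map $P$ follows the network through a fixed number of population bursts. Compact support is only a convenience, since a vector field can be modified far from the region of interest. Smoothing a Lipschitz vector field changes its time-one map uniformly little. Undirected graphs therefore also approximate, uniformly on bounded sets, the time-one map of every directed CTLN.

### B. Chaotic attractors coexist with the fixed points of the CTLN.

With instantaneous inhibition, Eq. (3) has effective weight matrix $W=M-c\mathbf 1\mathbf 1^\top$. This is a CTLN under the conditions of [4], which here read

$$
c=J^\circlearrowleft,\qquad 0<J^\circlearrowleft-J^\to<1,\qquad J^\circlearrowleft(J^\circlearrowleft-J^\to)>1.\tag{4}
$$

Cliques in a bipartite graph have at most two vertices. By the criterion of [4], their fixed points stay stable when

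$$
\frac{\tau_I}{\tau_E}<\frac{1-J_{II}}{J^\circlearrowleft+J^\to-1}.\tag{5}
$$

**Corollary.** *Assume Eq. (2) and fix $\tau_E,\tau_I>0$. For some undirected bipartite graph, Eq. (1) has a compact attractor on which every orbit has a positive Lyapunov exponent. For others, the return map has an attracting invariant torus of any prescribed dimension.*

*If Eqs. (4) and (5) also hold, these networks have the same fixed-point rates as their CTLNs. Each fixed point with no cluster exactly at threshold is linearly stable in one model if and only if it is in the other.*

For example, the parameters of Fig. 1 of [4] satisfy Eqs. (2) and (4), and Eq. (5) reads $0.5<3.2$. At those parameters, some undirected graph has a chaotic attractor, although all its maximal cliques are stable and its CTLN relaxes to fixed points.

The next two sections describe the mechanism. The proofs are in the Appendix.

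### C. Large sparse graphs can fire in stable population bursts.

The excitatory/inhibitory loop in Eq. (3) has frequency of order $\sqrt n$ when all clusters are active. We use graphs whose degrees are also of order $\sqrt n$. Their vertices form classes $0,\dots,N$, with relative sizes $w_0=1,w_1,\dots,w_N$. Activity that is constant on classes can then alternate between bursts of duration $O(n^{-1/2})$ and silent periods of order one.

After rescaling voltage and time, a burst obeys

$$
V'=B[V]_++p\mathbf 1,\qquad p'=-\sum_j w_j[V_j]_+ .\tag{6}
$$

Here $B_{ij}\ge0$ is a rescaled count of the neighbors that a vertex of class $i$ has in class $j$. Because edges are undirected, $w_iB_{ij}=w_jB_{ji}$.

Before the burst, $p=q>0$ and $V_i(s)=qs+\zeta_i$, where $\zeta_0=0$. After it, $p=-\hat q<0$ and the offsets $V_i-V_0$ have new values $\hat\zeta_i$. The silent period obeys

$$
\dot v_0=-v_0+p,\qquad\dot p=\nu(1-p),\qquad (v_0,p)(0)=(0,-\hat q).\tag{7}
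$$

It ends when $v_0$ returns to zero, at a time $T(\hat q)$ and with drive $q^+(\hat q)$. Meanwhile the offsets decay. One cycle is thus described by the *burst map*

$$
\Pi(q,\zeta)=\big(q^+(\hat q),\;e^{-T(\hat q)}\hat\zeta\big).\tag{8}
$$

In the CTLN, non-adjacent active clusters compete. Here, if the edges between classes are pseudorandom, a burst is too short for competition to amplify differences among the clusters on one side of a class. The silent period then contracts these differences (Proposition 5).

### D. Burst timing gives reciprocal connections a direction.

We let class 0 be a large pacemaker and the other classes be small followers. Follower $i$ fires during a window $\Delta_i$ of the burst. Its self-excitation $a_i$ amplifies a change in its offset by $e^{a_i|\Delta_i|}$, and the silent period shrinks the change by $e^{-T}$. We tune these factors to cancel, which puts each follower at a saddle-node bifurcation.

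We use three types of follower, with nested windows, and write $[i]$ for the type of $i$. Weak symmetric connections $S_{ij}=S_{ji}\ge0$ make the offsets drift over many bursts according to

$$
\dot z_i=\theta_i+K_{ii}z_i+\alpha_{[i]}z_i^2+\sum_{j\ne i}\big(S_{ij}\Gamma_{[i][j]}+wF_{[i][j]}\big)z_j .\tag{9}
$$

Here $w$ sets the size of the followers, $\Gamma>0$ describes direct excitation, and $F$ describes feedback through the pacemaker and the inhibitory population. Eq. (9) has the form of the canonical model for multiple saddle-node bifurcations of Hoppensteadt and Izhikevich [12].

Two facts determine which couplings are available. First, if $\bar s_i$ is the midpoint of the window of type $i$, then

$$
\rho:=\frac{\Gamma_{21}\Gamma_{32}\Gamma_{13}}{\Gamma_{12}\Gamma_{23}\Gamma_{31}}=\exp\big[2(a_2-a_3)(\bar s_2-\bar s_1)\big].\tag{10}
$$

We can arrange $\rho\neq1$. A path of reciprocal connections through types $2,1,3,2$ then transmits more strongly in one direction than in the other. Second, $F_{22}<0$, which supplies negative couplings. Together, these let us obtain every system

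$$
\dot z_i=\theta_i+z_i^2+\sum_jK_{ij}z_j,\tag{11}
$$

with no symmetry or sign constraint on $K$. Such systems approximate all flows.

## III. Discussion

We have shown that the convergence of undirected CTLNs does not extend, uniformly over graphs, to any positive inhibitory timescale. This is compatible with the reduction in [4], which fixes the graph and then lets $\tau_I\to0$. When $\tau_I$ is fixed first, undirected graphs approximate every flow. The stability of the cliques does not rule this out.

Oscillations are known to produce directed interactions between symmetrically connected brain areas [13], and temporal modulation is used to break reciprocity in optics [14]. Eq. (10) is an exact instance of this idea. The network generates the modulation itself, using a single nonspecific inhibitory population.

Our result is an existence theorem. It uses several separations of scale, and we give no bound on the size of the graph or of the basin of attraction. It concerns the mean-field voltage equations, so the cluster size is taken to infinity after the graph is chosen. We do not estimate how long a finite spiking network stays near these attractors. We also leave open the case of a fixed $\bar J_{EE}^{\not\to}>0$, and the size of the smallest chaotic undirected graph at a given $\tau_I$.

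## References

[1] R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine, Neural Comput. **15**, 621 (2003).

[2] C. Curto and K. Morrison, Neural Comput. **28**, 2825 (2016).

[3] K. Morrison, A. Degeratu, V. Itskov, and C. Curto, SIAM J. Appl. Dyn. Syst. **23**, 855 (2024).

[4] C. Lienkaemper and G. K. Ocker, *Diverse mean-field dynamics of clustered, inhibition-stabilized Hawkes networks via combinatorial threshold-linear networks*, arXiv:2506.06234.

[5] H. S. Seung, T. J. Richardson, J. C. Lagarias, and J. J. Hopfield, *Minimax and Hamiltonian dynamics of excitatory-inhibitory networks*, Adv. Neural Inf. Process. Syst. **10** (1998).

[6] Z. Li and P. Dayan, Network **10**, 59 (1999).

[7] S. Betteti, W. Retnaraj, A. Davydov, J. Cortés, and F. Bullo, arXiv:2512.05252.

[8] K. Funahashi and Y. Nakamura, Neural Netw. **6**, 801 (1993).

[9] S. A. Vakulenko, Adv. Differential Equations **5**, 1139 (2000).

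[10] J. Šíma and P. Orponen, Neural Comput. **15**, 693 (2003).

[11] B. Fiedler and P. Poláčik, Proc. Roy. Soc. Edinburgh A **115**, 167 (1990).

[12] F. C. Hoppensteadt and E. M. Izhikevich, *Weakly Connected Neural Networks* (Springer, 1997).

[13] D. Battaglia, A. Witt, F. Wolf, and T. Geisel, PLoS Comput. Biol. **8**, e1002438 (2012).

[14] D. L. Sounas and A. Alù, Nat. Photonics **11**, 774 (2017).

[15] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).

[16] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds* (Springer, 1977).

[17] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge, 1995).

## Appendix A: Methods

### 1. Approximation by elimination of fast variables

This section uses standard ideas from singular perturbation theory and the realization of vector fields [9, 11]. We give the versions we need. Products of normed spaces carry the maximum norm.

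A family of $C^1$ maps *emulates* a $C^1$ map $f$, from an open subset of $\mathbb R^d$ to $\mathbb R^d$, if the following holds. For each compact set $\mathcal K$ in the domain of $f$ and each $\varepsilon>0$, there are

- a member $Q$ of the family and an integer $k\ge1$,
- smooth global coordinates $(x,y)\in\mathbb R^d\times\mathbb R^e$ on the Euclidean space on which $Q$ acts, with $x$ an affine function, and
- a norm on $\mathbb R^e$, with closed unit ball $\mathcal B$,

such that $Q^k$ is defined on $\mathcal K\times\mathcal B$ and is $\varepsilon$-close there, in $C^1$, to $(x,y)\mapsto(f(x),0)$. We identify a vector field with its time-one map.

Emulation is transitive. Suppose $Q^k$ approximates $(f,0)$ on $\mathcal K\times\mathcal B$, and another family emulates $Q$. Approximate $(Q,0)$ over a compact neighborhood of $\bigcup_{j<k}Q^j(\mathcal K\times\mathcal B)$. By the chain rule, the $k$th iterate of this approximation is close to $(Q^k,0)$. The estimates do not involve the dimension or norm of the added factor.

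**Lemma 1.** *Let $\mu=1/k\to0$, let $Y$ and $\varphi$ be smooth, and understand error terms in $C^1$ on compact sets.*

*(a) If the matrix $H$ has spectral radius less than one, the maps*
$$(x,y)\mapsto\big(x+\mu Y(x,y)+o(\mu),\;Hy+o(1)\big)$$
*emulate the vector field $Y(x,0)$, through their $k$th iterates.*

*(b) If the eigenvalues of $H$ have negative real parts, the vector fields*
$$\dot x=Y(x,y)+o(1),\qquad\mu\dot y=H(y-\varphi(x))+o(1)$$
*emulate $Y(x,\varphi(x))$.*

*Proof.* (a) Choose a norm with $\|H\|\le\vartheta<1$, and start in $\mathcal K\times\mathcal B$. While $x_j$ stays in a fixed compact neighborhood of the target trajectories, we have $|y_j|\le\vartheta^j+o(1)$, so $\mu\sum_{j<k}|y_j|\to0$. Thus $x_j$ is Euler's scheme for $Y(\cdot,0)$, with errors whose sum tends to zero. By Gronwall's inequality it stays in that neighborhood and converges uniformly to the flow.

The norm of a tangent vector $(\delta x_j,\delta y_j)$ grows by at most a factor $1+O(\mu)$ per step. An initial unit vector therefore stays bounded for $j\le k$, and $|\delta y_j|\le\vartheta^j+o(1)$. The same Euler argument shows that $\delta x_j$ converges to the solution of the variational equation.

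(b) Use the coordinate $\tilde y=y-\varphi(x)$. The time-$\mu$ map has the form in (a), with matrix $e^H$ and slow term $\int_0^1Y(x,\varphi(x)+e^{sH}\tilde y)\,ds$. ∎

**Proposition 1.** *The vector fields (11) emulate every $C^1$ vector field on $\mathbb R^d$.*

*Proof.* Polynomials are $C^1$-dense on compact sets, so we may assume that the target is polynomial. In a monomial of degree at least three, replace a factor $x_ix_j$ by a new variable $y$ obeying $\mu\dot y=-y+x_ix_j$. By Lemma 1 and transitivity, finitely many such steps reduce the problem to a target $\theta+Lx+Q(x)$, with $Q$ homogeneous quadratic.

Write $Q(x)=\sum_r c_r(l_r\cdot x)^2$ with $c_r,l_r\in\mathbb R^d$, and let $e_i$ be the standard basis. Let the matrix $E$ have rows $\pm l_r$ and $\pm e_i$. Let the corresponding columns of $C$ be $c_r/2$ (for both signs) and $\pm e_i/2$. Then $CE=\mathrm{Id}$ and $C(Ex)^2=Q(x)$, where squares are taken entrywise. Consider

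$$\dot z=z^2+E(\theta+LCz)-\mu^{-1}(\mathrm{Id}-EC)z,$$

which has the form (11). In the coordinates $x=Cz$ and $y=z-Ex\in\ker C$, it reads

$$\dot x=\theta+Lx+C(Ex+y)^2,\qquad \mu\dot y=-y+O(\mu).$$

Apply Lemma 1. ∎

### 2. The burst map

**Lemma 2.** *Consider $Z'=L_0Z+L_1[Z]_++l$ on $[s_0,s_1]$. Suppose that, along one solution, every coordinate that enters through $[\,\cdot\,]_+$ has only simple zeros, all interior to the interval. Then, near this solution, those zeros are $C^1$ functions of the data $(Z(s_0),L_0,L_1,l)$, and $Z(s_1)$ is a $C^2$ function of the data.*

*Proof.* The solution depends continuously on the data in $C^1[s_0,s_1]$, so the zeros persist and no new ones appear. Difference quotients solve linear equations whose coefficients converge boundedly almost everywhere. Hence the first derivatives exist and solve the variational equations with matrix $L_0+L_1\chi(s)$, where $\chi=\mathrm{diag}(1_{Z_i>0})$. They are continuous in time and data. By the implicit function theorem, the zeros are $C^1$.

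Let $\Psi$ be the propagator of this matrix. If $s$ is not a zero, the derivative of $\Psi(s_1,s)$ with respect to a zero $s_*>s$ of $Z_i$ is

$$\pm\Psi(s_1,s_*)L_1e_ie_i^\top\Psi(s_*,s).$$

This is continuous even when zeros of different coordinates coincide. Thus $\Psi(s_1,s)$, $Z(s)$ and $[Z(s)]_+$ are uniformly Lipschitz in the data, and are $C^1$ unless $s$ is a zero. Variation of constants and dominated convergence show that the first derivatives of $Z(s_1)$ are $C^1$. ∎

Call a solution of Eq. (6) with incoming data $(q,\zeta)$ *regular* if each $V_i$ has exactly two zeros, both simple, and $p<0$ after the last zero. Let $\Delta_i=\{V_i>0\}$, with indicator $\chi_i$. In Eq. (7), we have $e^tv_0(t)=\int_0^te^{t'}p\,dt'$, and $p$ increases to one. So $v_0$ has a unique positive zero $T(\hat q)$, which is simple, and $0<q^+<1$. Regularity is an open condition, and by Lemma 2, $\Pi$ is jointly $C^2$ in $(q,\zeta)$, $B$ and the $w_i$ near any regular burst.

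We call the restriction of $\Pi$ to an open set an *admissible burst map* if:

- $B\ge0$, the $w_i$ are positive rationals, and $w_iB_{ij}=w_jB_{ji}$;
- on this set, $0<q<1$ and all bursts are regular;
- in one fixed norm, $\|e^{-T(\hat q)}\Psi^-\|<1$ on this set, where $\Psi^-$ is the propagator across the burst of $\xi'=-B\,\mathrm{diag}(\chi_i)\,\xi$.

The last condition will control differences between the two sides of the bipartite graph.

### 3. The pacemaker and three types of follower

We use the length $T$ of the silent period as a small parameter. With $\Lambda(t)=(e^t-1)/t$, Eq. (7) gives

$$1+\hat q=\frac{\Lambda(T)}{\Lambda((1-\nu)T)},\qquad 1-q^+=e^{-\nu T}(1+\hat q).$$

Since $\log\Lambda(t)=t/2+t^2/24+O(t^4)$, we have

$$\hat q=\frac{\nu T}2\Big(1+\frac{1+\nu}6T+O(T^2)\Big),\qquad q^+=\frac{\nu T}2\Big(1-\frac{1+\nu}6T+O(T^2)\Big).$$

Their ratio is analytic at zero, with

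$$R(T):=\frac{\hat q}{q^+}=1+\frac\beta2T+O(T^2),\qquad\beta:=\frac{2(1+\nu)}3.\tag{A1}$$

If $\nu=2$, then $R=e^T$ exactly. Otherwise $R\ne e^T$ for small $T>0$.

The pacemaker alone, with $B_{00}=\kappa\in(0,2)$, fires on $(0,\ell)$, where $\ell=\pi/\omega$ and $\omega=\sqrt{1-\kappa^2/4}$. There

$$V_0(s)=q\,e^{\kappa s/2}\sin(\omega s)/\omega,$$

so $\hat q=e^{\kappa\ell/2}q$. Choose $\kappa$ so that $e^{\kappa\ell/2}=R(T)$. Then $\bar\kappa=\kappa/T$ is analytic in $T$, with value $\beta/\pi$ at zero. The pacemaker's burst map has the fixed point $q_*=q^+$. Its multiplier $\lambda=R\,dq^+/d\hat q$ satisfies

$$1-\lambda=q_*R'(T)\,\frac{dT}{d\hat q},\tag{A2}$$

so $0<\lambda<1$ for small $T$.

A *follower* is a class that does not act on the pacemaker or on $p$, and obeys

$$V'=a[V]_++h[V_0]_++p .$$

If its window is $\Delta$, then $\partial V/\partial\zeta=e^{g}$, where $g(s)=a\,|\Delta\cap(-\infty,s)|$. We call it *critical* if, at $q=q_*$, it satisfies $\hat\zeta=e^T\zeta$ and $a|\Delta|=T$. For two critical followers, define

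$$\Gamma_{ij}=\int_{\Delta_j}e^{g_j-g_i}\,ds>0.\tag{A3}$$

**Proposition 2.** *For every $\nu>0$ and all sufficiently small $T>0$, there are three critical followers with regular bursts and $a_i,h_i>0$, for which Eq. (10) holds and $\rho\ne1$. The second has $\zeta=\sqrt2\,q_*$, and $h_2/T\to\beta/\pi$ as $T\to0$.*

*Proof.* Eq. (6) is positively homogeneous, so we divide $V$, $V_0$ and $p$ by $q_*$. Put $u=\zeta/q_*$ and $(a,h)=T(\bar a,\bar h)$. Criticality becomes

$$\bar a|\Delta|=1,\qquad\bar a\int[V]_++(\bar h-\bar\kappa)\int[V_0]_+=\Lambda(T)\,u.\tag{A4}$$

At $T=0$ we have $V=V_0+u$, where $V_0$ equals $s$, $\sin s$ and $\pi-s$ before, during and after $(0,\pi)$. This burst is regular for $u>-1$. Eq. (A4) is then a nonsingular linear system for $(\bar a,\bar h)$. For $u\ge0$, we have $|\Delta|=\pi+2u$ and $\int[V]_+=2+\pi u+u^2$, so

$$\bar a=\frac1{\pi+2u},\qquad\bar h=\frac\beta\pi+\frac{u^2-2}{2(\pi+2u)}.\tag{A5}$$

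For each fixed $u>-1$, Lemma 2 and the implicit function theorem continue the solution to small $T$.

Take $u_2=\sqrt2$ and $u_3=2$. We will choose $u_1<u_2$ with $\bar h_1>0$ and $\bar s_1\ne\bar s_2$. For small $T$ the windows are then strictly nested, $\Delta_1\subset\Delta_2\subset\Delta_3$, and in particular $a_2\ne a_3$.

For $u>0$ and small $T$, the window contains $[0,\ell]$. Outside the window $V$ is linear, and the incoming and outgoing data give

$$\Delta=(-u,\;\ell+ue^T/R).$$

If $\nu\ne2$, the midpoint depends injectively on $u$. It suffices to take $u_1$ slightly less than $\sqrt2$.

If $\nu=2$, then $\bar s_2=\ell/2$, and we take $u_1<0$ close to zero. As $u_1\to0$, the $T=0$ value of $\bar h_1$ tends to $1/\pi$, while $\bar\kappa=2/\pi$. Suppose that $\Delta_1=(y,\ell-y)$. Integrating the equation for $V-V_0$ before and after this window gives

$$-u_1=V_0(y)-(\kappa-h_1)\int_0^yV_0,\qquad -Ru_1=V_0(\ell-y)+(\kappa-h_1)\int_{\ell-y}^\ell V_0 .$$

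Since $V_0(\ell-s)=Re^{-\kappa s}V_0(s)$ on $[0,\ell]$, these imply

$$(1-e^{-\kappa y})V_0(y)=(\kappa-h_1)\int_0^y(1+e^{-\kappa s})V_0\,ds .$$

If this held along a sequence $T\to0$, then with $y_0=\arcsin|u_1|$ we would obtain

$$\frac{y_0\sin y_0}{2(1-\cos y_0)}=1-\frac{\bar h_1}{\bar\kappa}.$$

As $u_1\to0$, the left side tends to $1$ and the right side to $1/2$. So we can fix $u_1<0$ such that $\bar h_1>0$ and $\bar s_1\ne\ell/2$ for all small $T$.

It remains to prove Eq. (10). Each $g_i$ increases from $0$ to $T$, so $\int e^{g_i-g_j}\,d(g_i-g_j)=0$. Therefore

$$a_j\Gamma_{ij}=\int e^{g_j-g_i}\,dg_j,\qquad a_i\Gamma_{ji}=\int e^{g_i-g_j}\,dg_j .$$

If $\Delta_j\subset\Delta_i$, then on $\Delta_j$ we have

$$g_j-g_i=a_i(\bar s_i-\bar s_j)+(a_j-a_i)(s-\bar s_j).$$

Reflecting about $\bar s_j$ gives $a_j\Gamma_{ij}/(a_i\Gamma_{ji})=e^{2a_i(\bar s_i-\bar s_j)}$. Multiply the cases $(i,j)=(2,1)$ and $(3,2)$, and divide by the case $(3,1)$. This gives Eq. (10), and hence $\rho\neq1$. ∎

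### 4. Weakly connected followers

**Proposition 3.** *For sufficiently small $T>0$, there are constants $\alpha_1,\alpha_2,\alpha_3>0$ and a $3\times3$ matrix $F$ with $F_{22}<0$ such that admissible burst maps emulate every vector field (9). Here the number and types of the followers, the real numbers $\theta_i$ and $K_{ii}$, the integer $w\ge1$, and the weights $S_{ij}=S_{ji}\ge0$ are arbitrary.*

*Proof.* For $\eta=1/k$ and distinct $i,j\ge1$, set

$$w_i=\eta w,\quad B_{00}=\kappa,\quad B_{ii}=a_{[i]},\quad B_{i0}=h_i,\quad B_{0i}=\eta wh_i,\quad B_{ij}=\eta S_{ij},$$

where $h_i$ is now a parameter near the critical value for type $[i]$. These weights satisfy $w_iB_{ij}=w_jB_{ji}$ for all pairs of classes.

At $\eta=0$, the burst map has the fixed point $(q_*,\zeta^*)$ given by Proposition 2. There $e^{-T}\Psi^-$ is triangular, with diagonal entries $e^{-T-\kappa\ell}$ and $e^{-2T}$, so it is a contraction in some norm. For small $\eta>0$, the map is therefore admissible on a fixed neighborhood of this point.

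*The slow equation.* Write $\Pi_0$ for the $q$-component of $\Pi$. At $\eta=0$, it depends only on $q$, and $\Pi_i$ depends only on $(q,\zeta_i,h_i)$. At $q=q_*$ we have $\partial_{\zeta_i}\Pi_i=e^{-T+a_{[i]}|\Delta_i|}$. The length $|\Delta_i|$ has positive derivative in $\zeta_i$, because $\partial V_i/\partial\zeta_i>0$ and the zeros are simple. At the fixed point, then,

$$\partial_{\zeta_i}\Pi_i=1,\qquad \alpha_{[i]}:=\tfrac12\partial^2_{\zeta_i}\Pi_i>0,\qquad\partial_{h_i}\Pi_i=\int e^{-g_i}[V_0]_+>0 .$$

By the implicit function theorem, there are $C^2$ functions $q(\eta)$ and $h(\eta)$ for which $(q(\eta),\zeta^*)$ remains fixed. Use the drives $h(\eta)+\eta^2\tilde h$, and introduce coordinates $(z,y)$ by

$$q=q(\eta)+\eta y,\qquad\zeta_i=\zeta_i^*+\eta(z_i-\sigma_iy),\qquad\sigma_i=\frac{\partial_q\Pi_i}{1-\lambda},$$

where $\sigma_i$ is evaluated at the $\eta=0$ fixed point. These coordinates diagonalize the derivative at that point. Since $\Pi$ is jointly $C^2$, Taylor's theorem gives

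$$(z,y)\mapsto\big(z+\eta Y(z,y)+o(\eta),\;\lambda y+o(1)\big)$$

in $C^1$ on compact sets. Here $Y$ is a quadratic polynomial with

$$Y_i(z,0)=(\partial_{h_i}\Pi_i)\tilde h_i+\alpha_{[i]}z_i^2+\sum_jL_{ij}z_j,$$

and $L$ does not depend on $\tilde h$. By Lemma 1, these maps emulate $Y(z,0)$. Translating $z_i$ sets the diagonal coefficient to any value, because $\alpha_{[i]}\neq0$. The choice of $\tilde h$ then sets the constant terms.

*The couplings.* For $i\ne j$,

$$L_{ij}=\lim_{\eta\to0}\eta^{-1}\,\partial_{\zeta_j}(\Pi_i+\sigma_i\Pi_0),$$

evaluated along the branch of fixed points. In the variational equation for $\partial_{\zeta_j}$, the $V_j$-component tends to $e^{g_j}$ and all other components are $O(\eta)$. After division by $\eta$, the other components converge to the solution of the $\eta=0$ variational equation with zero incoming data and forcing proportional to $\psi=\chi_je^{g_j}$. The forcing is $S_{ij}\psi$ for $V_i$, $wh_j\psi$ for $V_0$, and $-w\psi$ for $p$.

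The first term contributes $e^{-T}\int e^{T-g_i}S_{ij}\psi=S_{ij}\Gamma_{[i][j]}$ to $L_{ij}$. The other two contribute $w$ times a number $F_{[i][j]}$ that depends only on the types. This gives Eq. (9).

*The sign of $F_{22}$.* Let $i$ and $j$ both have type 2, and drop their subscripts. Per unit $w$, the responses $X,Z,\Xi$ of $V_0,\ p,\ V_i-V_0$ to the last two forcing terms solve

$$
\begin{aligned}
X'&=\kappa\chi_0X+Z+h\psi,\qquad Z'=-\chi_0X-\psi,\\
\Xi'&=a\chi(X+\Xi)+(h-\kappa)\chi_0X-h\psi .
\end{aligned}\tag{A6}
$$

Let $Z_\infty$ and $\Xi_\infty$ be their values after the burst. The change in $\hat q$ is $-Z_\infty$.

At $\eta=0$, $\hat\zeta$ is homogeneous of degree one in $(q,\zeta)$. Criticality gives $\hat\zeta=\zeta\,\partial_\zeta\hat\zeta$, so Euler's identity gives $\partial_q\hat\zeta=0$. Hence $\partial_q\Pi_i=-\zeta R\,dT/d\hat q$. Using $dq^+/d\hat q=\lambda/R$ and Eq. (A2), we find

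$$F_{22}=e^{-T}\Xi_\infty+\zeta\frac{dT}{d\hat q}\Big(1+\frac\lambda{1-\lambda}\Big)Z_\infty=e^{-T}\Xi_\infty+\frac{\sqrt2}{R'(T)}Z_\infty .\tag{A7}$$

As $T\to0$, the window tends to $(-\sqrt2,\pi+\sqrt2)$, and $X$ tends to the solution of $X''=-\chi_0X-\chi$ with zero incoming data:

$$X=\begin{cases}-(s+\sqrt2)^2/2,&-\sqrt2\le s\le0,\\ -1-\sqrt2\sin s,&0\le s\le\pi,\\ -(s-\pi-\sqrt2)^2/2,&\pi\le s\le\pi+\sqrt2.\end{cases}$$

This is nonpositive, and $\bar h=\bar\kappa=\beta/\pi$ in the limit. By Eq. (A6), $\Xi=O(T)$ and

$$\lim_{T\to0}\frac{\Xi_\infty}T=\bar a\int_\Delta X-\frac\beta\pi|\Delta|<-\beta .$$

To find $Z_\infty$, again divide $V$, $V_0$ and $p$ by $q_*$, which leaves Eq. (A6) unchanged. Direct differentiation gives

$$\big([V_0]_+X+pZ+[V]_+e^g\big)'=2\kappa[V_0]_+X+2\big(h[V_0]_++a[V]_+\big)\psi .$$

The expression being differentiated is zero before the burst and $-RZ_\infty$ after it. In the limit, $\int[V_0]_+X=-2-\pi/\sqrt2$, and Eq. (A4) gives $\int(\bar h[V_0]_++\bar a[V]_+)=2\bar\kappa+\sqrt2$. Therefore $-Z_\infty/T\to\sqrt2(2-\beta)$. Since $R'(0)=\beta/2$, Eq. (A7) yields

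$$\lim_{T\to0}\frac{F_{22}}T<-\beta-\frac{4(2-\beta)}\beta=-\frac{(\beta-2)^2+4}\beta<0 .\qquad∎$$

From now on, $T$ and the three types are fixed. They depend only on $\nu$.

**Proposition 4.** *Admissible burst maps emulate every $C^1$ vector field on $\mathbb R^d$.*

*Proof.* By Propositions 1 and 3, it suffices to show that the fields (9) emulate the fields (11). Take one follower of type 2 for each variable, with no direct connections among them. A common rescaling of these variables will replace $\alpha_2$ by one.

For each ordered pair $i\ne j$, add a follower of type 1 joined to $j$ and a follower of type 3 joined to $i$, both with weight $\gamma_{ij}\mu^{-1/2}$. Join these two followers to each other with weight $\gamma/\mu$, where $\gamma>0$ and $\gamma^2\Gamma_{13}\Gamma_{31}=1/2$. Give them diagonal coefficient $-1/\mu$ and constant term zero. Writing their variables as $\sqrt\mu\,y_1$ and $\sqrt\mu\,y_3$, we obtain

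$$
\begin{aligned}
\mu\dot y_1&=-y_1+\gamma\Gamma_{13}y_3+\gamma_{ij}\Gamma_{12}z_j+O(\sqrt\mu),\\
\mu\dot y_3&=-y_3+\gamma\Gamma_{31}y_1+\gamma_{ij}\Gamma_{32}z_i+O(\sqrt\mu).
\end{aligned}
$$

Up to $O(\sqrt\mu)$, their only effects on the slow variables are to add $\gamma_{ij}\Gamma_{23}y_3$ to $\dot z_i$ and $\gamma_{ij}\Gamma_{21}y_1$ to $\dot z_j$.

The fast matrix has eigenvalues $-1\pm2^{-1/2}$, so Lemma 1 applies to all pairs at once. Apart from diagonal terms, the pair adds $r_{ij}z_j$ to $\dot z_i$ and $\rho\,r_{ij}z_i$ to $\dot z_j$, where

$$r_{ij}=2\gamma\gamma_{ij}^2\,\Gamma_{23}\Gamma_{31}\Gamma_{12}$$

can be any nonnegative number. The total coefficient of $z_j$ in $\dot z_i$ is $r_{ij}+\rho r_{ji}+wF_{22}$. It equals the prescribed $K_{ij}$ if

$$r_{ij}=\frac{K_{ij}-\rho K_{ji}}{1-\rho^2}+\frac{w|F_{22}|}{1+\rho},$$

and these numbers are positive for large $w$. The diagonal and constant terms are free in Eq. (9). ∎

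### 5. From burst maps to undirected graphs

**Proposition 5.** *Let $\Pi$ be an admissible burst map and $\mathcal K$ a compact subset of its domain. For all large $m$, there are a bipartite graph $G_m$, a hyperplane with affine coordinates $(q,\zeta,\xi)$, and a $C^1$ return map $P_m$ of Eq. (3), defined near $\mathcal K\times\{0\}$, with these properties.*

1. *$P_m$ preserves $\{\xi=0\}$, and its restriction tends to $\Pi$ in $C^1(\mathcal K)$.*
2. *In a suitable norm, the derivative of the $\xi$-component of $P_m$ with respect to $\xi$ has norm less than one on $\mathcal K\times\{0\}$.*

*Proof.* Choose positive integers $m_i$ with $m_i/m_0=w_i$, and put

$$\Omega=\sqrt{2\nu c\,m_0m},\qquad n_{ij}=\Big\lfloor\frac{\Omega B_{ij}}{J^\to m_j}\Big\rfloor .$$

Then $n_{ij}=n_{ji}=O(\sqrt m)$. Choose sets $\mathcal C_{ij}\subset\mathbb Z/m\mathbb Z$ of size $n_{ij}$ on which every nontrivial character has sum $O(m^{1/3})$.

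Uniformly random sets have this property with high probability. For $n_{ij}>0$, Hoeffding's inequality for sampling without replacement [15] applies to the real and imaginary parts of each sum. Each part exceeds $m^{1/3}$ in absolute value with probability at most $2\exp(-m^{2/3}/(2n_{ij}))$, and a union bound finishes the argument.

The vertices of $G_m$ are $(\pm,i,r,x)$, where $i$ is the class, $1\le r\le m_i$, and $x\in\mathbb Z/m\mathbb Z$. Join $(+,i,r,x)$ to $(-,j,r',x')$ when $x-x'\in\mathcal C_{ij}$. Every vertex of class $i$ has exactly $m_jn_{ij}$ neighbors in class $j$. The states with $v$ constant on classes are therefore invariant. On them, with $V=\Omega v$ and $s=\Omega t$, Eq. (3) is exactly

$$V'=-\frac V\Omega+B^{(m)}[V]_++p\mathbf 1,\qquad p'=\frac{\nu(1-p)}\Omega-\sum_jw_j[V_j]_+,\tag{A8}$$

where $B^{(m)}_{ij}=(J^\circlearrowleft\delta_{ij}+J^\to m_jn_{ij})/\Omega\to B_{ij}$.

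*The return map.* Fix $L$ larger than every $|\zeta_i|$ on $\mathcal K\cup\Pi(\mathcal K)$, and let $\bar v_i$ be the class means. On the hyperplane $\bar v_0=-L/\Omega$, use as coordinates $q=p$, $\zeta_i=\Omega(\bar v_i-\bar v_0)$, and the deviation $\xi$ of $v$ from its class means.

Start with $\xi=0$. By compactness, a fixed interval of rescaled time contains all limiting bursts from $\mathcal K$. By Lemma 2, the state of Eq. (A8) at the end of this interval converges in $C^1(\mathcal K)$ to that of Eq. (6). At that time $p$ and all the $V_i$ are negative.

While the network is silent, the offsets decay as $e^{-t}$, and $(v_0,p)$ obeys the linear equations (7), starting from $v_0=O(1/\Omega)$. By the implicit function theorem, $v_0$ crosses $-L/\Omega$ upward at a time that converges in $C^1$ to $T(\hat q)$. All voltages are negative at that time, by the choice of $L$. They are also negative in between, since $(e^tv_i)^{\displaystyle\cdot}=e^tp$ changes sign once, from negative to positive. This proves the first assertion. Lemma 2, applied to the full network, shows that $P_m$ is $C^1$ near $\mathcal K\times\{0\}$.

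*The transverse directions.* Along a class-constant solution, $\xi$ does not affect $p$ or the class means to first order. Its variational equation is

$$\dot\xi=-\xi+M\chi(t)\xi,$$

where the diagonal matrix $\chi(t)$ indicates the active classes. The $\xi$-space is the sum of two subspaces, each invariant under $A$ and $\chi(t)$.

The first consists of vectors that are constant on each side of each class, with opposite values on the two sides. There $M/\Omega\to-B$, so the propagator over one cycle converges to $e^{-T(\hat q)}\Psi^-$. This is a contraction by admissibility.

The second consists of vectors that sum to zero on each side of each class. For such a vector, $A\xi$ is obtained by summing over $r$ and convolving the resulting mean-zero functions with the indicators of $\pm\mathcal C_{ij}$. Hence $M$ has Euclidean norm $O(m^{1/3})$ on this subspace. Since $\chi(t)\neq0$ only for a time $O(m^{-1/2})$, the propagator is $e^{-T(\hat q)}\mathrm{Id}+o(1)$ in operator norm, uniformly on $\mathcal K$.

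Taking the maximum of the norms on the two subspaces proves the second assertion. ∎

### 6. Proof of the Theorem

Fix a closed ball $\mathcal K_0$ containing $\overline D$ in its interior, and a smooth cutoff supported in $\mathcal K_0$ that equals one on $\overline D$. By Proposition 4, an iterate $\Pi^k$ of some admissible burst map is as close as we wish to $(f(x),0)$ on $\mathcal K_0\times\mathcal B$. Apply Proposition 5 on a compact neighborhood of $\bigcup_{j<k}\Pi^j(\mathcal K_0\times\mathcal B)$, and set $P=P_m^k$. For large $m$, the restriction of $P$ to $\xi=0$ has the same approximation property.

Use the cutoff to interpolate between this restriction and $(f,0)$. We obtain a map $\tilde P$ of $\mathbb R^d\times\mathcal B$ that agrees with $P$ over $\overline D$ and is $\delta$-close to $(f,0)$ in $C^1$, where $\delta$ is as small as we wish.

We now apply the graph transform. Let $C=\sup\|Df^{-1}\|$ and take $\delta<\min\{1/4,1/(2C)\}$. If $\varphi:\mathbb R^d\to\mathcal B$ is 1-Lipschitz, the first component of $\tilde P(x,\varphi(x))$ is a bijection of $\mathbb R^d$ with a $2C$-Lipschitz inverse. So $\tilde P$ maps the graph of $\varphi$ onto the graph of a function $\varphi^\sharp$ with Lipschitz constant at most $2C\delta<1$. For $(x',y')=\tilde P(x,y)$, we have

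$$|y'-\varphi^\sharp(x')|\le2\delta\,|y-\varphi(x)|.\tag{A9}$$

Thus $\varphi\mapsto\varphi^\sharp$ is a contraction in the supremum norm, and has a fixed point $\varphi$. For $\delta$ small in terms of $f$ alone, the induced map on slopes is also a contraction. The fiber contraction argument [16] then shows that $\varphi$ is $C^1$.

Set

$$\mathcal M=\{(x,\varphi(x),0):x\in D\},\qquad U=\{x\in D,\ |y|<1,\ |\xi|<r\}.$$

Take $\delta$ also smaller than $\varepsilon$ and than the distance from $f(\overline D)$ to the complement of $D$. Then $P(\mathcal M)\subset\mathcal M$, and the second assertion holds. The coordinate $x$ is affine in $(q,\zeta)$, and hence in the voltages.

For small $r$, Proposition 5 shows that $P$ contracts $|\xi|$ uniformly on $\overline U$, and that $P(\overline U)\subset U$. By Eq. (A9), the errors $e_j=|y_j-\varphi(x_j)|$ along an orbit satisfy $e_{j+1}\le e_j/2+C'|\xi_j|$. Both $e_j$ and $|\xi_j|$ therefore decay exponentially. Finally, $U$ lies in $\{p<1\}$, where Eqs. (1) and (3) agree. ∎

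### 7. Proof of the Corollary

Take a flow on $\mathbb R^3$ with a suspended Plykin attractor, which is uniformly hyperbolic [17]. After speeding up time, its time-one map has a trapping neighborhood $D$ with a continuous unstable cone field on $\overline D$. The derivative maps the cones strictly into themselves and expands their vectors by a factor greater than two. These conditions are $C^1$-open, so they hold for $P|_{\mathcal M}$ when $\varepsilon$ is small. The compact attractor $\bigcap_jP^j(\overline U)$ lies in $\mathcal M$. Return times are bounded, so every orbit of Eq. (1) through it has a positive Lyapunov exponent.

For tori, take a product of planar flows, each rotating uniformly on an exponentially attracting circle. The product torus is normally hyperbolic, and compact normally hyperbolic invariant manifolds persist under $C^1$-small perturbations [16].

Finally, assume Eqs. (4) and (5). At a fixed point of Eq. (1) we have $v_I\ge0$, so Eq. (3) gives $v=W[v]_++\mathbf 1$. Thus $v\mapsto[v]_+$ is a bijection onto the fixed points of the CTLN. The support $\sigma$ is nonempty, so $v_I>0$. Clusters below threshold contribute the eigenvalue $-1$ in both models.

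A number $z\ge0$ is an eigenvalue of the linearization of Eq. (3) exactly when the symmetric matrix

$$(1+z)\mathrm{Id}-M_\sigma+\frac{c\nu}{\nu+z}\mathbf 1\mathbf 1^\top$$

is singular. This matrix is positive definite for large $z$. Linear stability therefore forces it to be positive definite at $z=0$, where it equals $\mathrm{Id}-W_\sigma$. That is linear stability in the CTLN.

Conversely, if $\mathrm{Id}-W_\sigma$ is positive definite, then $\sigma$ is a clique, since a non-edge gives the principal minor $1-(J^\circlearrowleft)^2<0$. So $k=|\sigma|\le2$. Put $J^{\rm eff}=J^\circlearrowleft+(k-1)J^\to$. The uniform mode together with $p$ has trace $J^{\rm eff}-1-\nu<0$, by Eq. (5), and determinant $\nu(ck+1-J^{\rm eff})>0$. For $k=2$, the remaining eigenvalue is $J^\circlearrowleft-J^\to-1<0$. Hence the fixed point is linearly stable in Eq. (1). ∎
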